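# Limits of Asynchrony in Event-Triggered Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much asynchrony the event-triggered broadcasting algorithm of Ajina, Tabatabai and Nowzari can tolerate when agents may choose any speed, including zero. Time is divided into rounds in which every agent makes progress toward its Voronoi centroid, and $b_n$ bounds the number of broadcasts in round $n$. For a positive continuous density, $\sum 1/b_n=\infty$ guarantees a centroidal limit point, provided the agents stay separated and their cell estimates are valid. We show that this condition cannot be weakened. Whenever $\sum 1/b_n<\infty$, five agents in a uniform rectangle have an execution, from a mirror-symmetric start, that obeys the bound for large $n$ and stays away from every centroidal configuration. The same holds for Lloyd's method with one agent updated at a time. We also show that convergence to the centroidal set need not be convergence to a point. In the uniform disc, from an open set of initial positions, speeds can be chosen so that six agents approach a circle of local minimizers while five of them orbit forever.

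## I. Introduction

Mobile sensor networks are commonly deployed by having each agent move toward the centroid of its Voronoi cell. Event-triggered strategies let agents do this without a common clock, and let them slow down or pause to relieve the wireless channel. As a result, some agents may act far more often than others. This paper is interested in how large that imbalance can become before the deployment fails.

The authors of [1] propose a broadcast-only algorithm with adjustable speeds, and remark in their Section VII that its convergence to the centroidal set holds for any speed policy. Some fairness is clearly needed, since an agent could stay parked forever. It is natural to expect that letting every agent advance infinitely often is enough. We show that it is not, and we find the exact condition under which a centroidal configuration is approached.

*Literature review:* The asynchronous Lloyd descent in [2] assumes bounded times between the actions of each agent. The self-triggered algorithm in [3] introduces the centroid bound on which [1] builds. The gossip algorithm in [4] converges when interactions recur with bounded gaps, or at random. An example in [4] shows that its underlying convergence theorem fails with unbounded gaps, but that example consists of abstract planar maps and is not a coverage problem. Bounded and unbounded asynchrony are separated in [5] for a different task, point convergence with limited visibility. Synchronous Lloyd iterations converge to a single centroidal configuration for globally subanalytic densities with compact convex support [6, Thm. 2.3]. This covers both of our environments.

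In optimization, Powell [7] constructed functions on which coordinate descent cycles away from stationary points. The condition $\sum 1/b_n=\infty$ is the quasi-cyclic order of Tseng and Bertsekas [8], and our sufficiency proof adapts the Cauchy–Schwarz argument used for that order in [9]. To our knowledge, neither of the failures below was known for Voronoi coverage.

*Statement of contribution:* Our main contribution is a five-agent example with uniform density showing that $\sum 1/b_n=\infty$ is necessary to guarantee a centroidal limit point (Theorem 5.3). Under the regularity assumptions of Section III it is also sufficient (Theorem 4.2). A second example shows that agents can circle forever next to a set of local minimizers (Theorem 6.4). Both examples use speed policies that depend on the configuration and pause agents. They make no claim about the two particular speed rules simulated in [1].

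## II. Preliminaries

The letter $c$ denotes positive constants that may change from line to line. Decimal numbers are rounded values of explicit elementary expressions.

### A. Voronoi partition and facility location

Let $Q\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $\phi$ be a positive continuous density on $Q$. We write $M_S$ and $C_S$ for the mass and centroid of a set $S$. For distinct positions $P=(p_i)$ of $N\ge2$ agents, let $V_i$ be the Voronoi cell of agent $i$, with mass $M_i$ and centroid $C_i$. The *residual* of agent $i$ is $F_i=C_i-p_i$, and $r_i=\|F_i\|$. A configuration is *centroidal* if all residuals vanish. The objective function satisfies [2]

$$\mathcal H(P)=\int_Q\min_i\|q-p_i\|^2\phi(q)\,dq,\qquad \nabla_i\mathcal H=-2M_iF_i. \tag{1}$$

While the agents stay a fixed distance apart, the masses are bounded below and the residuals have bounded derivatives.

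Suppose $\phi=1$ and $P$ is centroidal. Let $K$ be half the Hessian of $\mathcal H$. A small displacement $v$ gives $M_iF_i=-(Kv)_i$ to first order, where (see, e.g., [10])

$$v\cdot Kv=\sum_iM_i\|v_i\|^2-\sum_{i<j}\int_{V_i\cap V_j}\frac{\big((q-p_i)\cdot v_i-(q-p_j)\cdot v_j\big)^2}{\|p_i-p_j\|}\,ds. \tag{2}$$

### B. Space partition with uncertain information

Agent $i$ holds, for each neighbor $j$, an uncertainty disc of radius $\varrho_j$ about the last received position $\hat p_j$. Its guaranteed and dual-guaranteed cells are

$$L=\{q\in Q:\|q-p_i\|\le\max(\|q-\hat p_j\|-\varrho_j,0)\ \ \forall j\},$$
$$U=\{q\in Q:\|q-p_i\|\le\|q-\hat p_j\|+\varrho_j\ \ \forall j\}.$$

The set $L$ is convex. With $cr$ denoting the circumradius, define

$$\mathrm{bnd}=2\,cr(U)\Big(1-\frac{M_L}{M_U}\Big),\qquad \mathcal C_i=\overline B(C_L,\mathrm{bnd})\cap\overline B(C_U,\mathrm{bnd}).$$

If $L\subset V_i\subset U$, then $C_i\in\mathcal C_i$ [1, Prop. 4.4].

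## III. Problem Statement

We consider the variable-speed algorithm of [1], with the speeds $s_i\in[0,s_{\max}]$ chosen by an arbitrary *speed policy*. It operates as follows.

1. While $p_i\notin\mathcal C_i$, agent $i$ moves at speed $s_i$ toward the nearest point of $\mathcal C_i$.
2. It broadcasts its position and speed when it starts, stops, changes speed, reaches $\mathcal C_i$, or finds a new neighbor. Its motion between two of its own broadcasts is called a *leg*.
3. During a leg, all its discs grow at the largest of its own speed and the speeds promised by its neighbors. Hence every radius is at least the distance $\ell_i$ it has covered in the current leg.

An execution is *regular* if the agents stay in $Q$ at mutual distances bounded below, and every moving agent has $M_L>0$ and $L\subset V_i\subset U$. These inclusions are the premise of the motion law in [1], and we take them as a hypothesis.

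**Definition 3.1 (Rounds).** Agent $i$ is *served* in a time interval $I$ if it travels at least $\frac12\min_{t\in I}r_i(t)$ during $I$. A *round* is an interval in which every agent is served. An execution is *fair* if it consists of infinitely many consecutive rounds $[t_n,t_{n+1}]$.

**Problem 3.2.** Find the sequences $b_n\ge1$ for which every fair regular execution, with at most $b_n$ broadcasts in round $n$ for all large $n$, has a centroidal limit point. In addition, determine whether a fair execution that converges to the centroidal set must converge to a point.

## IV. Convergence Analysis

We begin with the positive result. The set $\mathcal C_i$ contains the true centroid with room to spare, and so the cost of a leg can be bounded in terms of its length.

**Lemma 4.1 (Descent Along a Leg).** In a regular execution there is $c>0$ such that the unit direction $e_i$ of any moving agent satisfies $e_i\cdot F_i\ge c\,\ell_i$.

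*Proof:* In Appendix A.

**Theorem 4.2.** Consider a fair regular execution with at most $b_n$ broadcasts in round $n$ for all large $n$. If $\sum1/b_n=\infty$, it has a centroidal limit point. If $b_n$ is bounded, it converges to the centroidal set.

*Proof:* Let $\Lambda$ be the total distance traveled in round $n$. For large $n$ it splits into at most $b_n+N$ pieces, each contained in one leg. By (1) and Lemma 4.1, a piece of length $l$ lowers $\mathcal H$ by at least $cl^2$. The Cauchy–Schwarz inequality gives

$$\mathcal H(P(t_n))-\mathcal H(P(t_{n+1}))\ge c\Lambda^2/b_n.$$

Each agent is served, so its residual is at most $2\Lambda$ at some time in the round. The residual changes by $O(\Lambda)$ during the round. Thus the largest residual $\bar r_n$ occurring in round $n$ is $O(\Lambda)$, and

$$\sum_n \bar r_n^{\,2}/b_n<\infty.$$

This gives $\liminf\bar r_n=0$ in the first case and $\bar r_n\to0$ in the second. Compactness and continuity of the residuals complete the proof. ∎

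## V. Speed Policy Design for Five Agents

In this section we show that the condition in Theorem 4.2 is exact. Let us first describe the idea informally.

An agent surrounded by a rhombus made of two equilateral triangles stays at its centroid while it slides along the long diagonal. An arbitrarily small distortion of the rhombus therefore drives it a fixed distance. We choose the walls so that the outer agents are at their centroids for different positions of the sliding agent. Each outer agent is given its turn only near its own such position. The small moves made in these turns reverse the sliding agent, and the process repeats.

### A. Short legs

Both of our examples are built from one kind of move. In both, the Voronoi diagram keeps its combinatorial type and nonadjacent cells stay a fixed distance apart. The agents start at rest and know their neighbors' positions. Hence the neighbor lists never change, and all broadcasts reach the neighbors.

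**Lemma 5.1 (Short Legs).** In this setting there is $\eta_0>0$ with the following property for $\eta\le\eta_0$. If the neighbors of agent $i$ are at rest, then it can make a leg of length $\eta r_i$ at speed $s_{\max}$ and stop. This *$\eta$-leg* uses two broadcasts and has displacement $\eta F_i+O(\eta^2r_i)$, where $F_i$ and $r_i$ are the initial values.

*Proof:* All discs have radius $\ell_i$ and are centered at the true positions. The set $U\setminus L$ lies within $O(\ell_i)$ of the bisectors, so $\mathrm{bnd}=O(\ell_i)$. The centroid also moves by $O(\ell_i)$. Thus $\mathcal C_i$ stays within $O(\eta r_i)$ of the initial centroid. The agent does not reach it, and its direction differs from that of $F_i$ by $O(\eta)$. ∎

### B. The sliding configuration

Let $\phi=1$ and consider the mirror-symmetric configurations

$$p_0=(x,0),\quad p_1=(u,0),\quad p_2=(v,0),\quad p_3=(w,h),\quad p_4=(w,-h).$$

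Let $P^\circ$ be the one with $x=w=0$, $h=1$ and $v=-u=\sqrt3$. We use the offsets

$$s=x-w,\qquad \alpha=u-w+\sqrt3,\qquad \beta=v-w-\sqrt3,\qquad \zeta=h-1.$$

Write $f_i$ for the horizontal component of $F_i$, and $f_3'$ for the vertical component of $F_3$. By symmetry, $F_0$, $F_1$ and $F_2$ are horizontal.

**Lemma 5.2 (Sliding Configuration).** $P^\circ$ is centroidal in the rectangle $[-x^\circ,x^\circ]\times[-y^\circ,y^\circ]$, where $x^\circ\approx2.447$ and $y^\circ=(3\sqrt5-1)/4$. The following hold near $P^\circ$.

(i) With $X=(v-u)/2$ and $m=(\alpha+\beta)/2$,

$$f_0=\frac{m(h^2-s^2)+s\,(X^2/3-h^2+m^2)}{2(h^2+sm)}. \tag{3}$$

(ii) $F_3$ depends only on $(s,\alpha,\beta,\zeta)$. To first order, $f_3'=-\lambda_2\zeta-\lambda_3(\beta-\alpha)$, where $\lambda_2\approx0.757$ and $\lambda_3\approx0.016$.

(iii) At $P^\circ$,

$$\partial_xf_1=\partial_xf_2\approx0.108,\qquad \partial_xf_3\approx-0.206,\qquad \partial F_3/\partial p_3=-\mathrm{diag}(\lambda_1,\lambda_2),$$

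where $\lambda_1\approx0.127$. Moreover, $\partial_uf_1=\partial_vf_2>-1$.

*Proof:* In Appendix B.

Note that (3) vanishes for every $s$ when $\alpha=\beta=\zeta=0$.

Now fix a small $\theta>0$. Moving a vertical wall shifts the adjacent centroid at a nonzero rate and affects no other cell. By the implicit function theorem, we can move the two walls by $O(\theta)$ so that, with agents 1–4 as in $P^\circ$,

$$f_1=0\ \text{ at } x=-2\theta,\qquad f_2=0\ \text{ at } x=-\theta,\qquad f_3=0\ \text{ at } x=0. \tag{4}$$

Call the resulting rectangle $Q_\theta$.

### C. The speed policy

A *step* of agent 0, 1 or 2 moves it to the point that was its centroid when the step began. A *turn* of agents 3 and 4 consists of $J$ simultaneous mirror-image $(1/J)$-legs, where $J$ is a large constant. Let $g_k=(1-e^{-\lambda_k})/\lambda_k$ for $k=1,2$. Given a small $\tau>0$, a round proceeds as follows, with all other agents at rest during each move.

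> **Algorithm 1: One round at scale $\tau$**
>
> 1. Agent 0 steps until $\alpha+f_1\le5\tau$. Then agent 1 steps once.
> 2. Agent 0 steps until $\beta+f_2\ge4.75\tau$. Then agent 2 steps once.
> 3. Agent 0 steps until $g_1f_3\le7.25\tau$. Then agents 3 and 4 take a turn.

**Theorem 5.3.** Let $\theta>0$ be sufficiently small, let $Q=Q_\theta$ and $\phi=1$, and suppose $\sum1/b_n<\infty$. There is a mirror-symmetric initial configuration and a speed policy with values in $\{0,s_{\max}\}$ whose execution is fair, regular and non-Zeno, has at most $b_n$ broadcasts in round $n$ for all large $n$, and satisfies

$$\max_i r_i(t)\ge\theta/20\qquad\text{for all }t. \tag{5}$$

There is also a sequence of single-agent Lloyd updates $p_i\leftarrow C_i$ satisfying (5), in which round $n$ updates every agent and has at most $b_n$ updates for all large $n$.

*Proof:* We run Algorithm 1 at scales $\tau_n>0$ with

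$$0.9\le\tau_{n+1}/\tau_n\le1/0.9,\qquad \sum_n\tau_n\le\delta, \tag{6}$$

where $\delta$ is small compared with $\theta$. Start from $x=w=0$, $h=1$ and $\alpha=\beta=-2\tau_1$. We show by induction that round $n$, with $\tau=\tau_n$, begins with

$$\alpha,\beta\in[-3\tau,-\tau],\qquad |\zeta|\le\tau,\qquad s=O(\tau), \tag{7}$$

and that each round changes $w$ by at most $8\tau$. Agents 1–4 then stay within $O(\delta)$ of their positions in $P^\circ$, so the zeros in (4) move by only $O(\delta)$. While $|x|\le3\theta$ and $\alpha,\beta,\zeta=O(\tau)$, equation (3) gives

$$f_0=(\alpha+\beta)/4+O(\theta\tau). \tag{8}$$

*Line 1.* By (7) and (8), agent 0 steps left, by between $\tau/3$ and $2\tau$ each time. The value of $f_1$ starts at order $\theta$ and drops by less than $\tau/4$ per step. Hence agent 0 stops at $x=-2\theta+O(\delta)$ with $\alpha+f_1\in[4.75\tau,5\tau]$. The step of agent 1 makes this the new value of $\alpha$.

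*Line 2.* Now $\alpha+\beta\in[1.75\tau,4\tau]$, so agent 0 steps right, by between $\tau/3$ and $2\tau$. The value of $f_2$ starts negative, of order $\theta$, and rises by less than $\tau/4$ per step. Agent 0 stops at $x=-\theta+O(\delta)$. After the step of agent 2, we have $\beta\in[4.75\tau,5\tau]$.

*Line 3.* Agent 0 continues right, by between $2\tau$ and $3\tau$ per step. The value of $g_1f_3$ starts at order $\theta$ and drops by less than $0.75\tau$ per step. Agent 0 stops with $g_1f_3\in[6.5\tau,7.25\tau]$, which forces $s=O(\tau)$.

By Lemma 5.1, the turn is an Euler approximation of $\dot p_3=F_3$ over unit time. By Lemma 5.2(iii), it displaces agent 3 by

$$(g_1f_3,\ g_2f_3')+O(\tau/J+\tau^2).$$

For large $J$ and small $\delta$, the error is below $\tau/20$. Thus $w$ grows by between $6.45\tau$ and $7.3\tau$, which leaves $\alpha,\beta\in[-2.55\tau,-1.45\tau]$. Since $|\beta-\alpha|\le\tau/4$ and $g_2\lambda_2\in(1/2,1)$, Lemma 5.2(ii) shows that the new $|\zeta|$ is at most $0.6\tau$. By (6), condition (7) holds for round $n+1$.

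*Counting broadcasts.* During a step, the residual of the moving agent keeps its sign and a fixed fraction of its size. This follows from (8) for agent 0 and from Lemma 5.2(iii) for agents 1 and 2. By symmetry, the legs of these agents lie on the axis. Hence a step takes a bounded number of legs. A round has $O(1/\tau_n)$ steps, and so at most $\Gamma/\tau_n$ broadcasts, with $\Gamma$ independent of $\delta$. Choose

$$\tau_n=\Gamma\sum_{k\ge n_0}\frac{0.9^{|n-k|}}{b_k}.$$

The ratio condition in (6) holds, and $\sum\tau_n\le19\Gamma\sum_{k\ge n_0}1/b_k\le\delta$ for large $n_0$. For $n\ge n_0$ we have $\Gamma/\tau_n\le b_n$.

*Remaining properties.* Every agent is served in every round, since a step or a turn covers at least the smallest residual occurring during it. The execution is regular because the discs are small and centered at the true positions. Each round lasts at least $\theta/s_{\max}$, which excludes Zeno behavior. By (4) and Lemma 5.2(iii), $f_1\ge0.1\theta-O(\delta)$ when $x\ge-\theta$, and $f_3\ge0.2\theta-O(\delta)$ when $x\le-\theta$. This proves (5).

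Finally, a step is already a Lloyd update. Replace the turn by one Lloyd update of each of agents 3 and 4, which are not neighbors. The same argument applies with $g_1=g_2=1$. ∎

Theorems 4.2 and 5.3 answer the first part of Problem 3.2: the sequences sought are exactly those with $\sum1/b_n=\infty$. For example, $n\log n$ broadcasts per round are safe and $n\log^2n$ are not. In the example $\mathcal H$ decreases monotonically, agents 1–4 converge, and agent 0 sweeps a fixed segment forever.

## VI. Extension to Stable Configurations

The previous example starts from a symmetric configuration. In this section we exhibit a different failure, which occurs from an open set of initial positions next to local minimizers.

Let $Q$ be the unit disc in $\mathbb C$ and $\phi=1$. If a polygon is required, as in [1], take any convex polygon containing the disc and let $\phi$ be the indicator of the disc. The argument is unchanged. Put $\gamma=\pi/5$ and $\omega=e^{2\mathrm i\gamma}$. The configuration $P^*$ has a *hub* $p_0=0$ and a *rim* $p_j=R\omega^j$, $j=1,\dots,5$. It is centroidal when

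$$\tfrac23\sin\gamma-\gamma R+\tfrac16R^3\tan\gamma=0,\qquad R\approx0.6858.$$

The residuals are analytic near $P^*$. Let $M$ be the mass of a rim cell at $P^*$, and let $\sigma_j$ be the length of the boundary arc of cell $j$.

**Lemma 6.1 (Linearization).** At $P^*$ the following hold.

(i) $K$ is positive semidefinite, and its kernel is spanned by the rigid rotation. Hence all rotations of $P^*$ are local minimizers of $\mathcal H$.

(ii) $K_{00}$ is a positive multiple of the identity. In the frame $(\omega^j,\mathrm i\omega^j)$, we have $K_{0j}=K_{j0}=\mathrm{diag}(-A,B)$ with $A>B>0$.

(iii) Displace the hub by $z$, and displace the rim so that its residuals vanish to first order. Then, to first order, $M_0F_0=-Sz$, agent $j$ moves radially by $a\,\mathrm{Re}(z\omega^{-j})$, and $\sigma_j$ changes by $\kappa\,\mathrm{Re}(z\omega^{-j})$. Here $S>0$, $a\ne0$ and $\kappa\ne0$.

*Proof:* In Appendix C.

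### A. Locking the rim to the hub

Let $y^*\in\mathbb C^5$ be the rim of $P^*$. We use coordinates $(\chi,\xi,\nu)$ defined by

$$(p_1,\dots,p_5)=e^{\mathrm i\chi}(y^*+\nu),\qquad \nu\perp\mathrm iy^*,\qquad p_0=e^{\mathrm i\chi}\xi,\qquad \xi=\rho e^{\mathrm i\psi}.$$

Decompose the rim residuals as

$$e^{-\mathrm i\chi}(F_1,\dots,F_5)=G+\mathrm i\Omega\,(y^*+\nu),\qquad G\perp\mathrm iy^*,\quad\Omega\in\mathbb R.$$

Both $G$ and $\Omega$ depend only on $(\xi,\nu)$. By Lemma 6.1(i), $\partial_\nu G$ is negative definite at the origin, so $G=0$ defines an analytic function $\nu=\bar\nu(\xi)$. Let $\tilde\nu=\nu-\bar\nu(\xi)$ and $\mu(\xi)=\Omega(\xi,\bar\nu(\xi))$. Thus $\mu$ is the rate at which an off-center hub turns the relaxed rim. It vanishes to high order, and we use a transcendence theorem to avoid computing it.

**Lemma 6.2 (Nonzero Torque).** The function $\mu$ is not identically zero.

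*Proof:* In Appendix D.

By symmetry, $\mu(\omega\xi)=\mu(\xi)$ and $\mu(\bar\xi)=-\mu(\xi)$. Hence

$$\mu=\rho^kf(\psi)+O(\rho^{k+1}),$$

where $k\ge2$ and $f$ is a nonzero odd trigonometric polynomial. Choose $\psi^*$ where $f$ changes from negative to positive. Choose a rim agent $j$ with $\sin2(\psi^*-2j\gamma)\ne0$, which is possible because $4\gamma$ is not a multiple of $\pi$. Then choose $\varepsilon>0$ so that, for $0<|\psi-\psi^*|\le4\varepsilon$, $f(\psi)$ has the sign of $\psi-\psi^*$ and $\sin2(\psi-2j\gamma)\ne0$.

We call a configuration *locked* if

$$0<\rho<\rho_0,\qquad |\psi-\psi^*|<\varepsilon,\qquad \|\tilde\nu\|<\rho^2,$$

where $\rho_0$ is small. The locked configurations form a nonempty open set. We say that a group of agents *flows* when its members follow $\dot p_i=F_i$ and the others rest.

**Lemma 6.3 (Locking).** Suppose $0<\rho<\rho_0$, $|\psi-\psi^*|\le2\varepsilon$ and $\tilde\nu=O(\rho)$. If $\rho_0$ is small enough and the rim flows, then $|\psi-\psi^*|\le3\varepsilon$ and $\tilde\nu=O(\rho)$ at all times, and the configuration is locked at all large times.

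*Proof:* During the flow $\rho$ is constant, $\dot\nu=G$, and $\dot\psi=-\Omega=-\mu+O(\|\tilde\nu\|)$. Since $\|\dot\xi\|=\rho|\Omega|$, we get

$$\tfrac{d}{dt}\|\tilde\nu\|\le-c\|\tilde\nu\|+O(\rho^{k+1}).$$

Therefore $\tilde\nu=O(\rho e^{-ct}+\rho^{k+1})$, and

$$\dot\psi=-\rho^kf(\psi)+O(\rho^{k+1})+O(\rho e^{-ct}).$$

The last term changes $\psi$ by only $O(\rho)$ in total. The other two push $\psi$ toward $\psi^*$ at rate at least $c\rho^k$ whenever $\varepsilon/4\le|\psi-\psi^*|\le4\varepsilon$. The claims follow. ∎

### B. Perpetual rotation

**Theorem 6.4.** Let $\rho_0$ be sufficiently small. From every locked configuration of six agents in the uniform disc, some speed policy with values in $\{0,s_{\max}\}$ gives a fair, regular, non-Zeno execution that converges to the set of rotations of $P^*$, while each rim agent circles the center infinitely many times.

*Proof:* We first describe a cycle in terms of flows. Fix a small $\eta>0$. Starting from a locked configuration, let the hub flow for time $\eta$, then agent $j$ for time $\eta$, and then the hub again for time $\eta$. Finally, let the rim flow.

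Rotate so that $\chi=0$ initially. Up to errors $O(\rho^2)$ we may use the linearization, in which the rim residuals start at zero and $F_0=-Sp_0/M_0$. Since $K_{00}$ is scalar, the first move is parallel to $p_0$:

$$d_0=-\frac{S\eta}{M_0}\,(1+O(\eta))\,p_0.$$

The second move is

$$d_j=-\frac\eta MK_{j0}d_0+O(\eta^3\rho).$$

It adds $-K_{0j}d_j/M_0$ to the residual of the hub, which is otherwise still parallel to $p_0$. By Lemma 6.1(ii), $K_{0j}K_{j0}=\mathrm{diag}(A^2,B^2)$ in the frame of agent $j$. Hence the third move changes $\arg p_0$ by

$$\frac{S(A^2-B^2)}{2MM_0^2}\,\eta^3\sin2(\psi-2j\gamma)+O(\eta^4)+O(\rho).$$

The three moves multiply $\rho$ by $1-2S\eta/M_0+O(\eta^2)+O(\rho)$. They change $\chi$ and $\tilde\nu$ by $O(\rho)$.

Fix $\eta$ small, and then $\rho_0$ small. By Lemma 6.3, a long enough rim flow, which we take to last at least unit time, restores the lock. So each cycle shrinks $\rho$ by a factor below $1-c\eta$, and turns $p_0$ by more than $c\eta^3$, always in the same direction.

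It remains to carry out the cycle with the algorithm. To imitate a flow of duration $T$, pass $J$ times through its agents and give each a $(T/J)$-leg. By Lemma 5.1 this is a consistent Euler scheme, so it converges uniformly to the flow as $J\to\infty$. The conclusions for a cycle are strict inequalities, and they persist if $J$ is chosen large enough in each cycle.

Thus $\rho\to0$, and the distance to the rotations of $P^*$ is $O(\rho)$ throughout each cycle. Since $\psi$ stays near $\psi^*$, the angle $\chi=\arg p_0-\psi$ tends to $\pm\infty$. An agent that flows for a total time of at least one is served, so any $\lceil1/\eta\rceil$ consecutive cycles form a round. Each cycle has finitely many broadcasts and the total distance traveled is infinite, which excludes Zeno behavior. Regularity holds as in Theorem 5.3. ∎

## VII. Conclusion and Future Work

This paper determined how unevenly the agents in the event-triggered broadcasting algorithm may act. Among fair regular executions, a centroidal limit point is guaranteed exactly when the reciprocals of the broadcast bounds have a divergent sum. Even when the agents approach a set of local minimizers, fairness does not make them settle. Both failures occur with uniform density and a decreasing objective function.

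Two questions remain. We do not know whether the failure in Theorem 5.3 can occur from an open set of initial positions. We also do not know the exact growth condition under which every limit point is centroidal. Bounded $b_n$ is sufficient for this, and $\sum1/b_n=\infty$ is necessary.

## Appendix A: Proof of Lemma 4.1

Let $\epsilon=1-M_L/M_U$, and let $D$ be the circumscribed disc of $U$. A subset of $U$ with mass bounded below has its centroid at distance at least some $c_0>0$ from the boundary of $D$. Indeed, a thin strip along any tangent of $D$ holds less than half of its mass.

As in [3], write

$$C_i-C_L=\Big(1-\frac{M_L}{M_i}\Big)(C_{V_i\setminus L}-C_L).$$

One of $L$ and $V_i\setminus L$ has mass at least $M_i/2$, so $\|C_i-C_L\|\le\epsilon\,(2cr(U)-c_0)$. Splitting $U$ into $V_i$ and $U\setminus V_i$ gives the same bound for $\|C_U-C_i\|$. Thus $\mathcal C_i\supset\overline B(C_i,c_0\epsilon)$. The agent moves toward the nearest point of the convex set $\mathcal C_i$, so $e_i\cdot(q-p_i)\ge0$ for all $q\in\mathcal C_i$. Taking $q=C_i-c_0\epsilon e_i$ gives $e_i\cdot F_i\ge c_0\epsilon$.

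It remains to show that $\epsilon\ge c\ell_i$. All radii are at least $\ell_i$, so the triangle inequality shows that $U$ contains every point of $Q$ within $\ell_i$ of $L$. Also $t=\ell_i/\operatorname{diam}Q\le1$, since $M_L>0$. Hence $(1-t)L+tQ\subset U$. Writing $|\cdot|$ for area, the Brunn–Minkowski inequality gives

$$\sqrt{|U|}-\sqrt{|L|}\ge t\big(\sqrt{|Q|}-\sqrt{|L|}\big).$$

Both $|U|\ge|V_i|$ and $|Q|-|L|\ge|Q\setminus V_i|$ are bounded below. Therefore $M_U-M_L\ge ct$. ∎

## Appendix B: Proof of Lemma 5.2

At $P^\circ$, cell 0 is $[-\frac{\sqrt3}2,\frac{\sqrt3}2]\times[-\frac12,\frac12]$. The edge between cells 2 and 3 lies on the line $q_2=\sqrt3q_1-1$. Agents 3 and 2 are at their centroids when, respectively,

$$\int_{1/2}^{y^\circ}(t^2-1)\,dt=0,\qquad \int_{\sqrt3/2}^{x^\circ}(t-\sqrt3)\min(\sqrt3t-1,\,y^\circ)\,dt=0.$$

These give the stated $y^\circ$ and $x^\circ$, with $M_2\approx4.016$ and $M_3\approx2.102$. The slanted edge meets the top wall at $q_1\approx1.401<x^\circ$. So cells 0 and 3 do not touch the vertical walls, and their residuals depend only on the offsets.

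Near $P^\circ$, cell 0 is a trapezoid. Its vertical section at abscissa $w+(s+m)/2+t$, for $|t|\le X/2$, has length $(h^2+sm+2st)/h$. Therefore

$$f_0=\frac1{X(h^2+sm)}\int_{-X/2}^{X/2}\Big(t+\frac{m-s}2\Big)(h^2+sm+2st)\,dt,$$

which is (3).

The derivatives follow from (2). The two edges shared with cell 0 give $\partial_xf_2=\sqrt3/(4M_2)$ and $\partial_xf_3=-\sqrt3/(4M_3)$. With all integrals taken over $[\frac12,y^\circ]$,

$$M_3(1-\lambda_1)=\frac{\sqrt3}4+\frac2{3\sqrt3}\int(t+1)^2dt,\qquad M_3(1-\lambda_2)=\frac{\sqrt3}4+\frac2{\sqrt3}\int(t-1)^2dt,$$

$$3M_3\lambda_3=\int(t-1)(t-2)\,dt.$$

Left–right symmetry removes the off-diagonal entries of $\partial F_3/\partial p_3$, and the dependence of $f_3'$ on $s$ and $\alpha+\beta$. Finally, $1+\partial_vf_2$ is a positive combination of integrals of squares. ∎

## Appendix C: Proof of Lemma 6.1

Write $v_j=(a_j+\mathrm ib_j)\omega^j$, and set

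$$A=\tfrac14R^2\tan\gamma\approx0.0854,\qquad B=\tfrac1{12}R^2\tan^3\gamma\approx0.0150.$$

Then $M_0=5A$ and $M=\gamma-A$. In (2), the edge between the hub and agent $j$ subtracts

$$A\big(\mathrm{Re}(v_0\omega^{-j})+a_j\big)^2+B\big(\mathrm{Im}(v_0\omega^{-j})-b_j\big)^2.$$

This gives (ii), with $K_{00}=\frac52(A-B)I$. The edge between agents $j$ and $j+1$ subtracts

$$\frac1{2R\sin\gamma}\int_{R/(2\cos\gamma)}^1\Big((t\cos\gamma-R)(a_j-a_{j+1})+t\sin\gamma\,(b_j+b_{j+1})\Big)^2dt. \tag{9}$$

With $\Delta=a_j-a_{j+1}$ and $\Sigma=b_j+b_{j+1}$, this equals $I_1\Delta^2+2I_3\Delta\Sigma+I_2\Sigma^2$, where $I_1\approx0.02156$, $I_2\approx0.13196$ and $I_3\approx-0.02345$.

The form splits into Fourier modes. Constant $a_j$ has coefficient $5(M-A)>0$. Constant $b_j$ is the rotation, which lies in the kernel, so $M-B=4I_2$. For $l=1,2$ take $a_j=a\cos2lj\gamma$ and $b_j=-b\sin2lj\gamma$, with $v_0=z$ real for $l=1$ and $v_0=0$ for $l=2$. In the variables $(a,b)$, the form $\frac25v\cdot Kv$ has diagonal entries $M-A-4I_1\sin^2l\gamma$ and $4I_2\sin^2l\gamma$, and off-diagonal entry $2I_3\sin2l\gamma$. In the variables $(z,a,b)$ for $l=1$ and $(a,b)$ for $l=2$, its matrices are

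$$\begin{pmatrix}0.0704&-0.0854&0.0150\\-0.0854&0.4277&-0.0446\\0.0150&-0.0446&0.1824\end{pmatrix},\qquad \begin{pmatrix}0.3794&-0.0276\\-0.0276&0.4775\end{pmatrix}.$$

Each occurs twice, which accounts for all twelve dimensions. Both lower $2\times2$ blocks are positive definite. For $z=1$, the last two rows of the first matrix vanish at $a\approx0.196$ and $b\approx-0.034$. The Schur complement is then $\frac25S\approx0.053>0$. This proves (i) and the first two claims of (iii).

The outer endpoint of a rim edge moves along the circle in proportion to the bracket in (9) at $t=1$. For this response, the bracket equals

$$2\sin\gamma\,\sin\big((2j+1)\gamma\big)\,\big[(\cos\gamma-R)a-b\cos\gamma\big].$$

The last factor is about $0.052$. Taking differences of consecutive endpoints shows that $\sigma_j$ changes by a nonzero multiple of $\cos2j\gamma$. Symmetry extends this to all $z$. ∎

## Appendix D: Proof of Lemma 6.2

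We use the following theorem of Ax [11]. If $h_1,\dots,h_n$ are complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$, then the field $\mathbb C(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})$ has transcendence degree over $\mathbb C$ at least $n$ plus the rank of the Jacobian of $(h_1,\dots,h_n)$.

Suppose $\mu\equiv0$. Then $\nu=\bar\nu(\xi)$ defines a three-dimensional analytic manifold $Y$ through $P^*$, parametrized by $(\xi,\chi)$, on which $F_1=\dots=F_5=0$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the coordinates of $P$, the $\sigma_j$ and the $e^{\mathrm i\sigma_j}$, all restricted to $Y$. We bound its transcendence degree in two incompatible ways.

*The degree is at least 7.* Take $h_j=\mathrm i(\sigma_j-2\gamma)$ for $j=1,\dots,4$. By Lemma 6.1(iii), their linear parts are $\mathrm i\kappa\,\mathrm{Re}(\xi\omega^{-j})$. These have rank two. They are linearly independent over $\mathbb Q$ because $\omega,\dots,\omega^4$ are. Ax's theorem gives degree at least 6 for a subfield whose elements do not depend on $\chi$. The coordinate $\mathrm{Im}\,p_5$ does depend on $\chi$, so it is transcendental over that subfield.

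*The degree is at most 6.* A rim cell is a circular sector with polygons added or removed, and its vertices are algebraic functions of $P$. Hence $M_jC_j$, $M_j-\sigma_j/2$, $\cos\sigma_j$ and $\sin\sigma_j$ are analytic and semialgebraic near $P^*$. So are

$$T_j=M_j\,p_j\times F_j,\qquad \hat\sigma_j=\sigma_j+\frac{2M_j\,p_j\cdot F_j}{\|p_j\|^2}.$$

On $Y$ we have $T_j=0$ and $\hat\sigma_j=\sigma_j$. Since $\sum\sigma_j=2\pi$, the manifold $Y$ lies in

$$Z=\Big\{T_1=\dots=T_5,\ \ \sum_j\hat\sigma_j=2\pi\Big\}.$$

By Lemma 6.1(i), for any hub displacement, the linearized rim residuals can take all values whose tangential components sum to zero. Thus the five equations defining $Z$ have independent differentials at $P^*$, and $Z$ is an analytic semialgebraic manifold of dimension 7 there.

We claim that $T_1$ does not vanish identically on $Z$ near $P^*$. Rotation invariance of $\mathcal H$ gives $5T_1=-M_0\,p_0\times F_0$ on $Z$. Take a tangent vector $v$ of $Z$ with $v_0=1$ whose linearized rim residuals are $\omega^j\sin2j\gamma$. Let $v'$ be the displacement of Lemma 6.1(iii) for $z=\mathrm i$. Then $v'\cdot Kv=v\cdot Kv'=0$, which says that the linearized hub residual along $v$ satisfies

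$$M_0\,\mathrm{Im}\,F_0=-Ma\sum_j\sin^22j\gamma\ne0.$$

So $p_0\times F_0$ has a nonzero quadratic term along a curve in $Z$ tangent to $v$, proving the claim.

It follows that $Z\cap\{T_1=0\}$, which contains $Y$, is locally a semialgebraic set of dimension at most 6. The same is true of its image under $P\mapsto(P,\hat\sigma_j,\cos\sigma_j,\sin\sigma_j)$, and of the Zariski closure of that image [12, Sec. 2.8]. Hence $\mathbb F$ has transcendence degree at most 6, a contradiction. ∎
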